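# A one-expansion proof of consistency and asymptotic normality for the $L^1$ kernel estimator of a conditional quantile with functional regressors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the two theorems of Laksaci, Lemdani and Ould-Saïd (2009), under their hypotheses. These concern independent and identically distributed data, a Hölder conditional distribution function with positive density at the quantile, a kernel bounded away from zero on its support, and small ball and bandwidth conditions. The proof rests on one Taylor expansion of the exponential transform of the kernel-weighted score. A real argument gives the almost complete rate. An imaginary argument gives asymptotic normality, under undersmoothing and regularity of the kernel and of the small ball function.

**Keywords** Almost complete convergence · asymptotic normality · characteristic function · conditional quantile · functional data.

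**AMS Subject classification** Primary 62G20; secondary 62G08 · 62E20.

## 1 Introduction

Consider a random pair $(X,Y)$, with $Y$ real and $X$ in a semi-metric space $(\mathcal F,d)$. A point $x\in\mathcal F$, a neighborhood $N_x$ of $x$ and a level $p\in(0,1)$ are fixed throughout. For $y\in N_x$, let $F^y$ be a regular conditional distribution function of $Y$ given $X=y$, and suppose that $F^x$ has a continuous density $f^x$. The quantity to be estimated is
$$t_p(x)=\inf\{t\in\mathbb R: F^x(t)\ge p\}.$$

For functional $X$, doubly smoothed estimators of $t_p(x)$ were studied by Ferraty *et al.* (2006) and Ezzahrioui and Ould-Saïd (2008). Laksaci, Lemdani and Ould-Saïd (2009), hereafter LLO, minimize instead a kernel average of the loss $\psi_p(t)=(2p-1)t+|t|$. Their main result is the asymptotic normality of this estimator, and they also obtain an almost complete (*a.co.*) rate. The two results have separate proofs. Normality uses an estimate for the event that no observation falls near $x$, a bias lemma, a variance decomposition and a verification of Liapounov's condition. The rate uses a ratio decomposition, control of a random denominator, a covering argument and Bernstein's inequality.

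Our first step, locating a quantile by the sign of a monotone score, is classical (Huber, 1964; Serfling, 1980, Section 2.3), and LLO use it for normality. The closest recent work is that of Plassier *et al.* (2025, Appendix B.7) on local quantiles and of Pournaderi (2026, Section 3 and Proposition 10) on quantiles with a fixed weight function. Both obtain deviation bounds from the unnormalized score, without uniform convergence, and the former note that vanishing weights cause no difficulty. We borrow these observations. In these works, moments of the summands are then fed into a concentration inequality or, separately, into a central limit theorem.

The simplification offered here lies in that second step. Given the regressor, a summand of the score takes two values, so its exponential transform is an explicit affine function of the conditional distribution function. Expanding this formula once, with a complex argument and at an unspecified scale, proves both theorems of LLO under their hypotheses: each theorem is a choice of scale and argument. None of the steps of LLO listed above is needed, and neither is a concentration inequality for sums or a central limit theorem for arrays. Beyond calculus and integration, we use only Markov's inequality, in the manner of Chernoff (1952), and Lévy's continuity theorem. Exponential transforms are of course standard, notably in the large deviation theory of kernel regression (Mokkadem *et al.*, 2007; Louani and Ould Maouloud, 2011). What we contribute is the arrangement of the proof around a single expansion.

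Section 2 introduces the estimator and its score. Section 3 contains the hypotheses, the expansion and the two theorems, numbered as in LLO. Two elementary facts are checked in Section 4.

## 2 The estimator of the conditional quantile and its score

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. Given a kernel $K\ge0$ and bandwidths $h=h_n>0$ tending to zero, put $K_i=K(d(x,X_i)/h)$. When some $K_i$ is positive, the estimator $\hat t_p(x)$ is the smallest minimizer of
$$L(t)=\sum_{i=1}^nK_i\,\psi_p(Y_i-t).$$
Dividing $L$ by $\sum_iK_i$, as LLO do, does not change the minimizers. When all the $K_i$ vanish, $\hat t_p(x)$ may be given any value. Define the score
$$S(t)=\sum_{i=1}^nK_i\big(\mathbb 1_{\{Y_i\le t\}}-p\big).$$
Convexity of $L$ gives, for every real $t$ and every sample (see Section 4),
$$\{S(t)>0\}\subset\{\hat t_p(x)\le t\}\subset\{S(t)\ge0\}. \tag{1}$$
This is the only property of the estimator that we use.

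## 3 Main results

Let $B(x,r)=\{y: d(x,y)\le r\}$ and $\phi_x(r)=\mathbb P(X\in B(x,r))$. We abbreviate
$$q=t_p(x),\qquad f=f^x(q),\qquad \phi=\phi_x(h),\qquad \kappa_j=\mathbb E[K_1^j]/\phi\quad(j=1,2).$$
Since $F^x$ is continuous, $F^x(q)=p$.

### 3.1 Consistency

The hypotheses are those of LLO.

**(H1)** $\phi_x(r)>0$ for $r>0$, and $\phi_x(r)\to0$ as $r\to0$.

**(H2)** There are $\delta,b,k,C_1>0$ such that, for $t_1,t_2\in[q-\delta,q+\delta]$ and $x_1,x_2\in N_x$,
$$|F^{x_1}(t_1)-F^{x_2}(t_2)|\le C_1\big(d^b(x_1,x_2)+|t_1-t_2|^k\big).$$

**(H3)** $K$ is measurable, and $C_2\mathbb 1_{[0,1]}\le K\le C_3\mathbb 1_{[0,1]}$ for some $0<C_2\le C_3<\infty$.

**(H4)** $n\phi_x(h)/\log n\to\infty$.

**Comments on the hypotheses.** By (H3), $K_1$ vanishes when $X_1\notin B(x,h)$, and $C_2^j\le\kappa_j\le C_3^j$. Hypothesis (H2) will be used only with $t_1=t_2$ and $x_2=x$.

The following expansion serves for both theorems.

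**Proposition 3.1** *Assume (H1)–(H3). Let $\varepsilon=\varepsilon_n>0$ satisfy $\varepsilon\to0$ and $h^b=O(\varepsilon)$. For fixed $u\in\mathbb R$ and $z\in\mathbb C$,*
$$\mathbb E\exp\{z\varepsilon S(q+u\varepsilon)\}=\big(1+\phi\,\varepsilon^2R_n\big)^n, \tag{2}$$
*where $R_n$ is real if $z$ is real, and*
$$\Big|R_n-\kappa_1fuz-\tfrac12\kappa_2\,p(1-p)z^2\Big|\le C_1C_3|z|\,\frac{h^b}{\varepsilon}+o(1). \tag{3}$$

Recall that $Z_n=O(\varepsilon_n)$ *a.co.* means that $\sum_n\mathbb P(|Z_n|>M\varepsilon_n)<\infty$ for some $M>0$.

**Theorem 3.1** *Assume (H1)–(H4) and $f^x(t_p(x))>0$. Then*
$$|\hat t_p(x)-t_p(x)|=O\bigg(h^b+\Big(\frac{\log n}{n\phi_x(h)}\Big)^{1/2}\bigg)\quad a.co.$$

**Proof of Theorem 3.1.** Take $\varepsilon=h^b+(\log n/(n\phi))^{1/2}$, which tends to zero by (H4), and $M=(C_3^2+C_1C_3+3)/(C_2f)$. By (1), the event $\{|\hat t_p(x)-q|>M\varepsilon\}$ is covered by the two events $\{zS(q+u\varepsilon)\ge0\}$ with $(u,z)=(M,-1)$ and $(u,z)=(-M,1)$. In both cases (3) gives
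$$R_n\le-C_2fM+C_3^2+C_1C_3+o(1)=-3+o(1).$$
So for large $n$, by Markov's inequality and (2), each of the two events has probability at most
$$(1+\phi\varepsilon^2R_n)^n\le e^{-2n\phi\varepsilon^2}\le n^{-2},$$
which is summable. ∎

**Proof of Proposition 3.1.** Take $n$ so large that $B(x,h)\subset N_x$ and $|u|\varepsilon\le\delta$. Put
$$t=q+u\varepsilon,\qquad w=z\varepsilon K_1,\qquad G=\mathbb E\big[\exp\{w(\mathbb 1_{\{Y_1\le t\}}-p)\}\,\big|\,X_1\big].$$
By independence, (2) holds with $R_n=\mathbb E[G-1]/(\phi\varepsilon^2)$. All the remainders below have nonrandom bounds.

Suppose that $X_1\in B(x,h)$, and let $D=F^{X_1}(t)-p$. By (H2) and the differentiability of $F^x$ at $q$,
$$|D-fu\varepsilon|\le|F^{X_1}(t)-F^x(t)|+|F^x(t)-p-fu\varepsilon|\le C_1h^b+o(\varepsilon). \tag{4}$$
Thus $D$ and $w$ are both $O(\varepsilon)$. Given $X_1$, the indicator equals $1$ with probability $p+D$, so Taylor's formula yields
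$$
\begin{aligned}
G&=\big[pe^{(1-p)w}+(1-p)e^{-pw}\big]+D\big[e^{(1-p)w}-e^{-pw}\big]\\
&=1+\tfrac12p(1-p)w^2+Dw+O(\varepsilon^3).
\end{aligned}
$$
Inserting $w=z\varepsilon K_1$ and (4), we find
$$\Big|\frac{G-1}{\varepsilon^2}-K_1fuz-\tfrac12K_1^2\,p(1-p)z^2\Big|\le C_1C_3|z|\,\frac{h^b}{\varepsilon}+o(1).$$
If $X_1\notin B(x,h)$, the left-hand side is zero, because $K_1=0$ and $G=1$. Taking expectations and dividing by $\phi$ gives (3). ∎

### 3.2 Asymptotic normality

For the limit law, LLO strengthen three of the hypotheses.

**(H1')** (H1) holds, and for each $s\in[0,1]$ the ratio $\phi_x(sr)/\phi_x(r)$ has a limit $\beta_x(s)$ as $r\to0$.

**(H3')** (H3) holds, and $K$ is differentiable on $(0,1)$ with $-\infty<C_5<K'<C_6<0$.

**(H4')** (H4) holds, and $nh^{2b}\phi_x(h)\to0$.

**Remark 3.1** In (H3') it is understood that $K(1)=K(1^-)$. This convention is implicit in LLO. Without it, the variance below would depend on an isolated value of $K$, which does not affect the estimator when $d(x,X)$ has no atoms. LLO also ask that $\beta_x$ not vanish identically; we do not need to assume this.

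**Theorem 3.2** *Assume (H1'), (H2), (H3'), (H4') and $f^x(t_p(x))>0$. Then*
$$\Big(\frac{n\phi_x(h)}{\sigma^2(x)}\Big)^{1/2}\big(\hat t_p(x)-t_p(x)\big)\xrightarrow{\mathcal D}\mathcal N(0,1),$$
*where*
$$\sigma^2(x)=\frac{p(1-p)\,a_2}{(f^x(t_p(x)))^2\,a_1^2},\qquad a_j=K^j(1)-\int_0^1(K^j)'(s)\beta_x(s)\,ds\quad(j=1,2).$$

The constants $a_j$ enter through a familiar limit (see Ferraty *et al.*, 2007), whose short proof is recalled in Section 4.

**Lemma 3.1** *Under (H1') and (H3'), $\kappa_j\to a_j$ for $j=1,2$. In particular $a_j\ge C_2^j>0$.*

**Proof of Theorem 3.2.** Take $\varepsilon=(n\phi)^{-1/2}$. Then $\phi\varepsilon^2=1/n$, and (H4') gives $\varepsilon\to0$ and $h^b/\varepsilon\to0$. Fix $u\in\mathbb R$. For every real $s$, Proposition 3.1 with $z=\mathrm is$ and Lemma 3.1 give
$$\mathbb E\exp\{\mathrm is\,\varepsilon S(q+u\varepsilon)\}=\Big(1+\frac{R_n}{n}\Big)^n\longrightarrow\exp\big\{\mathrm is\,a_1fu-\tfrac12a_2\,p(1-p)s^2\big\}.$$
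Lévy's continuity theorem states that pointwise convergence of characteristic functions to that of a probability law implies convergence in distribution to that law (Loève, 1963). Hence
$$\varepsilon S(q+u\varepsilon)\xrightarrow{\mathcal D}\mathcal N\big(a_1fu,\ a_2\,p(1-p)\big).$$
The limit has no atom at zero, so the two outer events in (1), at $t=q+u\varepsilon$, have the same limiting probability. Writing $\Phi$ for the standard normal distribution function, we conclude that
$$\mathbb P\Big(\frac{\hat t_p(x)-q}{\varepsilon}\le u\Big)\longrightarrow\Phi\bigg(\frac{a_1fu}{\sqrt{a_2\,p(1-p)}}\bigg)=\Phi\Big(\frac{u}{\sigma(x)}\Big).\qquad∎$$

**Remark 3.2** The proof uses (H1') and (H3') beyond (H1) and (H3) only to make $\kappa_1,\kappa_2$ converge, and it does not use the logarithm in (H4). Suppose only that (H1)–(H3) hold, $f>0$, $n\phi\to\infty$ and $nh^{2b}\phi\to0$. Then Theorem 3.2 remains true with $\sigma^2(x)$ replaced by $p(1-p)\kappa_2/(f\kappa_1)^2$. Indeed, every subsequence has a further subsequence along which $\kappa_1$ and $\kappa_2$ have positive finite limits, and the proof above applies along it. Gardes and Girard (2011) use a normalization of this kind for extreme quantiles.

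## 4 Auxiliary results and proofs

**Proof of (1).** If $S(t)=0$, both inclusions are trivially satisfied at that sample. Otherwise some $K_i$ is positive, so $L$ tends to $+\infty$ at $\pm\infty$ and $\hat t_p(x)$ minimizes it. The right derivative of $t\mapsto\psi_p(y-t)$ is $2(\mathbb 1_{\{y\le t\}}-p)$, so the convex function $L$ has right derivative $2S$. If $S(t)>0$, then $L$ is strictly increasing on $[t,\infty)$, and $\hat t_p(x)\le t$. If $S(t)<0$, then $L$ is strictly decreasing on $(-\infty,t']$ for some $t'>t$, and $\hat t_p(x)>t$. ∎

**Proof of Lemma 3.1.** Let $V=d(x,X_1)/h$, which is almost surely positive by (H1). By (H3'), $K^j$ is Lipschitz on $(0,1]$. Hence, almost surely,
$$K_1^j=K^j(1)\,\mathbb 1_{\{V\le1\}}-\int_0^1(K^j)'(s)\,\mathbb 1_{\{V\le s\}}\,ds.$$
Taking expectations and dividing by $\phi$ gives
$$\kappa_j=K^j(1)-\int_0^1(K^j)'(s)\,\frac{\phi_x(sh)}{\phi_x(h)}\,ds.$$
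The ratio lies in $[0,1]$ and tends to $\beta_x(s)$, so dominated convergence ends the proof. ∎
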